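# The cost of selecting a violated constraint in the convex cut function method

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the worst-case cost of the convex cut function method is determined as a function of the rule that selects a violated constraint. The problem has $J\ge2$ smooth constraints, with a common gradient bound and a common one-sided curvature bound, on a cube of fixed dimension $n$. For a feasibility tolerance $\epsilon$, the number of infeasible trials has exact order $\epsilon^{-n/2}$ under the most violated rule. Stopping at the first violated constraint of a fixed order multiplies this by $\min\{J,1/\epsilon\}^{1/2}$. Shuffling the order once reduces the factor to $\min\{\log J,1/\epsilon\}^{1/2}$ in expectation. The most violated and shuffled rules both need $O(J\epsilon^{-n/2})$ constraint evaluations at these trials, which is optimal among algorithms that never err. When the order is prescribed, a different choice of trial points attains the same bound.

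**Keywords** Global optimization · Convex cut function · Index scheme · Evaluation complexity

## 1 Introduction

Consider the NLP problem

$$\min f(x)\quad\text{subject to } g_j(x)\ge0,\ j=1,\dots,J,\quad x\in X,$$

where $X\subset\mathbb R^n$ is a cube of diameter $\Delta$ and all functions are twice continuously differentiable.

Chang et al. (2007) solved the univariate problem with two tools, and Park et al. (2007) treated several variables. A difference of convex underestimator (DCU), of the type used by Breiman and Cutler (1993), determines the next trial point. If that point is infeasible, a convex cut function (CCF) removes a neighborhood of it. For this purpose Chang et al. evaluate all $J$ constraints and select the most violated one. They compare their method with that of Sergeyev et al. (2001), which follows the index scheme of Strongin and Markin (1986): the constraints are tested in a fixed order until one fails.

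Any violated constraint gives a valid cut, so the search for the most violated one looks wasteful. This paper asks what that search buys.

The order of testing has been studied as a means of saving evaluations by Barkalov and Strongin (2002) and Alarie et al. (2022). Its effect on the worst-case number of cuts appears not to have been determined. For one constraint with a Lipschitz gradient, Vinod et al. (2022) proved that $O(\epsilon^{-n/2})$ trials suffice at tolerance $\epsilon$. Pirani (2026) obtained such a bound for cuts of one smooth convex function. Applied to each constraint separately, these arguments give $O(J\epsilon^{-n/2})$ trials. The packing argument for cutting-set methods (Mutapcic and Boyd 2009) gives $O(\epsilon^{-n})$ for any $J$. The order $\epsilon^{-n/2}$ is also familiar from the adaptive approximation of convex functions and bodies (Rote 1992; Kamenev 1992), so it is the expected order for the most violated rule.

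In this study, the dependence on $J$ is found exactly, for fixed $n$ and fixed gradient and curvature bounds. No rule needs more than

$$O\big(\epsilon^{-n/2}\min\{J,1/\epsilon\}^{1/2}\big)$$

infeasible trials. This improves the two bounds above to $\sqrt J\,\epsilon^{-n/2}$ and $\epsilon^{-(n+1)/2}$. Every fixed order attains it, already for a linear objective and sinusoidal constraints. Thus, in the worst case, stopping at the first violated constraint increases even the total number of evaluations. A single shuffle replaces $J$ by $\log J$ in the bound and removes the loss in evaluations. The exponent $1/2$ of these penalties is the same in every dimension.

The algorithm and the rules are defined in Sect. 2. Sharp constants for the univariate escape algorithm are derived in Sect. 3, and the general bounds in Sect. 4. A procedure for a prescribed order is given in Sect. 5. The results are discussed in Sect. 6, and Sect. 7 concludes.

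## 2 CCF with a selection rule

Assume that, on $X$,

$$\nabla^2f\succeq-2\alpha I,\qquad \nabla^2g_j\preceq2\alpha_gI,\qquad|\nabla g_j|\le G,\tag{1}$$

where $\alpha\ge0$, $\alpha_g>0$, and $|\cdot|$ is the Euclidean norm. The DCU piece and the CCF at $x$ are

$$s(y;x)=f(x)+\nabla f(x)\cdot(y-x)-\alpha|y-x|^2\le f(y),$$

$$S_j(y;x)=g_j(x)+\nabla g_j(x)\cdot(y-x)+\alpha_g|y-x|^2\ge g_j(y).$$

Fix tolerances $\epsilon_f,\epsilon_g>0$. Constraint $j$ is *violated* at $x$ if $g_j(x)<-\epsilon_g$. Its *cut* is then $\{y\in X:S_j(y;x)<0\}$. A trial is *infeasible* if some constraint is violated, and *accepted* otherwise.

### 2.1 Algorithm A

The following is Algorithm 2 of Chang et al. (2007), with a general rule and a stopping test on the optimality gap.

**Step 1** Initialization: let $Y=X$, $f^{\rm U}=+\infty$, and $S=s(\cdot\,;x_0)$, where $x_0$ is the center of $X$.

**Step 2** Selection of the trial point:

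1. If $Y=\emptyset$, stop. Otherwise let $x$ minimize $S$ on $Y$.
2. If $S(x)\ge f^{\rm U}-\epsilon_f$, stop.

**Step 3** Update:

1. If no constraint is violated at $x$, let $S=\max\{S,s(\cdot\,;x)\}$ and $f^{\rm U}=\min\{f^{\rm U},f(x)\}$.
2. Otherwise select a violated constraint and remove its cut from $Y$.
3. Go to Step 2.

For $0<\theta\le1$, a *$\theta$-rule* selects a violated constraint whose violation $-g_j(x)$ is at least $\theta$ times the largest one. The most violated rule has $\theta=1$. The *first violated rule* tests the constraints in an order $\sigma(1),\dots,\sigma(J)$ that is kept for the whole run.

Let $N$ be the number of infeasible trials, and let $W$ be the number of constraint evaluations spent on them. The most violated rule spends $J$ evaluations per trial. The first violated rule spends $l$ when it selects $\sigma(l)$.

### 2.2 Normalization

Multiply all lengths by $\sqrt{\alpha_g/\epsilon_g}$ and put $u_j=-g_j/\epsilon_g$. The diameter of $X$ becomes

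$$M=\Delta\sqrt{\alpha_g/\epsilon_g}.$$

Now $\nabla^2u_j\succeq-2I$, and violation means $u_j(x)>1$. To a *pair* $(x,j)$ with $u_j(x)>1$ attach

$$c=x+\tfrac12\nabla u_j(x),\qquad\delta=|x-c|,\qquad r=\sqrt{u_j(x)+\delta^2}.$$

The cut is the part of $X$ in the open ball $B(c,r)$, and

$$u_j(y)\ge r^2-|y-c|^2\quad\text{for } y\in X.\tag{2}$$

A sequence of pairs is *admissible* if none of its points lies in an earlier cut. The infeasible trials of Algorithm A form such a sequence. This remains true if individual constants $\alpha_{g_j}\le\alpha_g$ are used, since the actual cuts are then larger.

## 3 Escape algorithm for several constraints

Let $n=1$. The escape algorithm of Chang et al. (2007) moves from a trial point to the end of its cut. Its rightward half produces an increasing admissible sequence.

**Theorem 1** *Under Eq. 1, every increasing admissible sequence of length $N\ge1$ satisfies*

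$$(N-1)^2\epsilon_g\le(J+1)\alpha_g\Delta^2+JG\Delta.$$

*Under the most violated rule, $J$ can be replaced by 1. In the regime $M\to\infty$, $G=o(\alpha_g\Delta)$, the resulting bounds $(\sqrt{J+1}+o(1))M$ and $(\sqrt2+o(1))M$ are sharp for the escape algorithm, the first one for a suitable rule.*

*Proof* Use normalized units, in which the slopes are bounded by $G'=G/\sqrt{\alpha_g\epsilon_g}$. For $k<N$, let $w_k>1$ and $p_k$ be the value and slope of the selected $u_j$ at $x_k$. Put $d_k=x_{k+1}-x_k$ and $\eta_k=(w_k-1)/d_k$. Since $x_{k+1}$ is outside the $k$th cut, $w_k+p_kd_k-d_k^2\le0$, that is,

$$1/d_k+\eta_k\le d_k-p_k.\tag{3}$$

If the constraint is used for the first time, then $-p_k\le G'$. Otherwise let trial $i<k$ be its previous use, and put $D=x_k-x_i\ge d_i$. Eq. 2 gives $w_i\ge w_k-p_kD-D^2$, and so

$$-p_k\le D+(w_i-w_k)/D\le D+\eta_i.$$

Now sum Eq. 3 over $k<N$. Each $\eta_i$ occurs at most once on the right, and the distances $D$ of one constraint add up to at most $M$. Hence $\sum1/d_k\le(J+1)M+JG'$. Since $\sum d_k\le M$, the Cauchy–Schwarz inequality gives the first claim.

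Under the most violated rule, $w_{k-1}$ bounds every $u_j(x_{k-1})$. One may then take $i=k-1$ for all $k>1$, which gives the second claim.

For sharpness, fix $d>1/\sqrt{J+1}$ and choose $0<b<J$ with $(b+1)d^2>1$. For $k\in\mathbb Z$ define

$$q_k(y)=(b+1)d^2-bd(y-kd)-(y-kd)^2,\qquad u_j=\max_{k\equiv j\ (\mathrm{mod}\ J)}q_k.$$

Each $u_j$ is periodic and Lipschitz, and $u_j+y^2$ is convex. For $m\ne0$,

$$q_{k+mJ}(kd)-q_k(kd)=mJ(b-mJ)d^2<0.$$

Thus $u_j=q_k$ near $kd$ whenever $k\equiv j$. Convolving with a narrow smooth symmetric kernel and adding its variance makes $u_j$ smooth and preserves these properties.

We have $q_k(kd)>1$, and the larger root of $q_k$ is $(k+1)d$. On $[d,d+M]$, cyclic selection therefore visits $d,2d,\dots$, and $N\ge M/d$. The slopes are bounded independently of $M$. Copies of the example with $J=1$ give the constant $\sqrt2$. □

## 4 Number of trials in $n$ variables

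From now on, assume that $M\ge1$ and

$$G\le\alpha_g\Delta,\quad\text{that is,}\quad|\nabla u_j|\le M.\tag{4}$$

For the upper bounds, this can always be arranged by increasing $\alpha_g$. The symbols $C_n$ and $c_n$ denote positive constants that depend only on $n$, and $\omega_n$ is the volume of the unit ball.

### 4.1 Core of a cut

By Eq. 4, $\delta\le M/2$. A cut with $r>3M/2$ covers $X$, so it can occur only at the last trial. Such pairs are set aside. Every other pair belongs to one *class* $(P,U)$, where $P,U\in\{1,2,4,\dots\}$ and

$$P<r\le2P,\qquad U<u_j(x)\le2U.$$

Put $h=U/(8P)$, and define the *core* of the pair by

$$K=\{z\in\mathbb R^n:|z-x|+|z-c|\le(r+\delta)/2\}.$$

The core is an ellipsoid with foci $x$ and $c$. Its major semiaxis is $(r+\delta)/4>P/4$. Its other semiaxes equal $\frac14\sqrt{(r-\delta)(r+3\delta)}$, which is at least $\frac14\sqrt{u_j(x)}$. Therefore

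$$\operatorname{vol}K\ge\omega_n4^{-n}PU^{(n-1)/2}.\tag{5}$$

Since $(r+\delta)/2\le M$, all cores lie within distance $3M/2$ of the center of $X$.

**Lemma 1** *Fix a class and a point $z$, and consider only pairs of that class whose cores contain $z$.*

1. *In an admissible sequence, the distances $|z-x|$ of such pairs differ by more than $h$. There are at most $16P^2/U$ such pairs in the sequence.*
2. *If $(x,j)$ is such a pair, $y\in X$, $t\ge0$, and $|z-y|\le|z-x|-th$, then $u_j(y)>(t+1)U/8$.*

*Proof* We have $r-\delta=u_j(x)/(r+\delta)>U/(4P)=2h$. Hence $z\in K$ implies

$$r-|z-c|\ge|z-x|+(r-\delta)/2>|z-x|+h.\tag{6}$$

A later trial point $x'$ has $|x'-c|\ge r$, so $|z-x'|>|z-x|+h$. The intervals $[\,|z-x|,|z-x|+h\,]$ are thus disjoint. By Eq. 6 they lie in $[0,2P]$, which proves part 1.

In part 2, Eq. 6 gives $r-|y-c|>(t+1)h$. By Eq. 2,

$$u_j(y)\ge r(r-|y-c|)>P(t+1)h=(t+1)U/8.\qquad\square$$

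**Lemma 2** *Consider a finite admissible sequence, possibly drawn at random from finitely many. Suppose that, for every class and every $z$, the expected number of its cores of that class containing $z$ is at most $\kappa$. Then*

$$\mathbb EN\le1+55(6M)^n\sqrt\kappa.$$

*Without any such assumption, $N\le1+96M(6M)^n$.*

*Proof* Let $N_{P,U}$ count the pairs of class $(P,U)$. Integrate the number of their cores containing $z$ over the ball of radius $3M/2$. Eq. 5 and Lemma 1 give

$$\mathbb EN_{P,U}\le(6M)^nU^{-(n-1)/2}\min\{\kappa/P,\ 16P/U\}.$$

The two terms of the minimum cross at the value $4\sqrt{\kappa/U}$. The geometric series on each side of the crossing sums to at most twice that value. The sum over $P$ is therefore at most $16(6M)^n\sqrt\kappa\,U^{-n/2}$. Since $16\sum_UU^{-n/2}\le16/(1-2^{-1/2})<55$, the first bound follows.

For the second bound, use only the term $16P/U$. Then $\sum_{P<3M/2}P\le3M$ and $\sum_UU^{-(n+1)/2}\le2$. □

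In particular, no admissible sequence is infinite.

### 4.2 Upper bounds

**Theorem 2** *Under Eqs. 1 and 4, the following hold for admissible sequences, however their points are chosen.*

1. *For every rule, $N\le C_nM^n\min\{\sqrt J,M\}$.*
2. *For every $\theta$-rule, $N\le C_nM^n\theta^{-1/2}$.*
3. *For the first violated rule with a uniformly random order,*
$$\mathbb EN\le C_nM^n\sqrt{1+\ln J},\qquad\mathbb EW\le C_nJM^n.$$
*The trial points may depend on the order in any way.*

*Proof* Fix a class and a point $z$. Call a pair *relevant* if it belongs to the class and its core contains $z$. Its *distance* is $|z-x|$. By Lemma 1, an interval of length $th$ with $t>0$ contains the distances of at most $\lceil t\rceil$ relevant trials.

*Part 1.* Let $(x,j)$ and $(y,j)$ be relevant. If $|z-y|\le|z-x|-15h$, Lemma 1 gives $u_j(y)>2U$, contrary to the definition of the class. Each constraint thus accounts for at most 15 relevant trials. Apply Lemma 2 with $\kappa=15J$, together with its second bound.

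*Part 2.* Let $(x,j)$ and $(y,i)$ be relevant trials, and put $t=16/\theta-1$. If $|z-y|\le|z-x|-th$, then $u_j(y)>2U/\theta\ge u_i(y)/\theta$. A $\theta$-rule would not select $i$ at $y$. All distances therefore lie in an interval of length $th$, and $\kappa=16/\theta$ is valid.

*Part 3.* Let $\rho_j$ be the supremum of the distances of *all* relevant pairs $(x,j)$, whether or not they occur in a run. Put $\rho_j=-\infty$ if there is none. These numbers do not depend on the order. Define

$$\tau_l=\max\{\rho_{\sigma(1)},\dots,\rho_{\sigma(l)}\}.$$

Every relevant trial $(y,\sigma(l))$ satisfies

$$\tau_l-15h\le|z-y|\le\tau_l.\tag{7}$$

The right inequality holds by definition. If the left one failed, Lemma 1 would give $u_{\sigma(i)}(y)>2U$ for some $i\le l$. For $i=l$, this contradicts the class. For $i<l$, it contradicts the fact that $\sigma(l)$ is the first violated constraint at $y$.

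By Eq. 7, the number of relevant trials with positions $l_1\le l\le l_2$ is at most 15 times the number of distinct values among $\tau_{l_1},\dots,\tau_{l_2}$. These values are now counted by the record argument familiar from randomized incremental algorithms (Seidel 1991; Chan 1999). The event $\tau_l>\tau_{l-1}$ requires $\sigma(l)$ to have the unique largest $\rho$ among the first $l$ constraints. Its probability is at most $1/l$. The expected number of these trials is thus at most

$$15\big(1+\ln(l_2/l_1)\big).$$

For each order, fix a sequence that maximizes the count under consideration. Taking $l_1=1$ and $l_2=J$ in Lemma 2 bounds $\mathbb EN$.

To bound $\mathbb EW$, apply Lemma 2 to the subsequence with positions in $[2^s,2^{s+1})$. Here $\kappa=26$ is valid, so its expected length is at most $C_nM^n$. Each of its trials costs less than $2^{s+1}$ evaluations, and $\sum_{2^s\le J}2^{s+1}\le4J$. □

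### 4.3 Lower bounds

Write $X=[0,\ell]^n$, where $\ell=M/\sqrt n$.

**Theorem 3** *Let $M\ge6\sqrt n$. Run Algorithm A with $f(x)=x_n$, $\alpha=0$, and any tie-breaking in Step 2. In each case below, there are constraints satisfying Eqs. 1 and 4 for which the stated bounds hold.*

1. *For the first violated rule with any given order,*
$$N\ge c_nM^n\min\{\sqrt J,M\},\qquad W\ge c_nJM^n\min\{\sqrt J,M\}.$$
2. *For any given $\theta$ and a suitable $\theta$-rule, $N\ge c_nM^n\min\{\theta^{-1/2},\sqrt J,M\}$.*
3. *For the first violated rule with any given probability distribution on the orders,*
$$\mathbb EN\ge c_nM^n\min\{\sqrt{1+\ln J},M\}.$$

*Proof* If all $u_j\equiv2$, every cut has radius $\sqrt2$, and every rule needs $N\ge(\ell/\sqrt8)^n$. This settles $J<8$, and also $\theta>1/4$ in part 2.

For the other cases, let $L$ be an integer with $2\le L\le\ell^2/16$. Put

$$\phi_k=k/L\quad(0\le k\le L),\qquad\phi_{L+1}=1+\tfrac{2\pi}3,\qquad\phi_{L+2}=1+\tfrac{4\pi}3,$$

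$$v_k(x)=2L\sin\big(\phi_k-x_n/\sqrt L\big),\qquad k=1,\dots,L+2.$$

These functions satisfy $\nabla^2v_k\succeq-2I$ and $|\nabla v_k|\le2\sqrt L\le M$. Each $u_j$ will be zero or a copy of some $v_k$, and every $v_k$ will occur.

The last three phases are equally spaced, so $\max_kv_k\ge L>1$ everywhere. All trials are therefore infeasible, and the run continues until $X$ is covered. Since $S=f$, each trial point is a lowest point of $Y$.

Call $k\le L$ *leading* if some copy of $v_k$ precedes all copies of $v_{k+1},\dots,v_{L+2}$ in the order. The key estimate is that

$$\text{a leading }k\text{ is used in at least }c_nM^n/\sqrt L\text{ trials.}\tag{8}$$

To prove it, take an integer $\nu\ge0$ with $\sqrt L(2\pi\nu+1)\le\ell/4$. There are at least $\ell/(32\sqrt L)$ such integers. Consider the section

$$H=\{x\in X:x_n=\sqrt L(2\pi\nu+\phi_{k-1})\}.$$

No trial is made above $H$ until $H$ has been covered. Take a cut that meets $H$ and is generated by $v_i$ at a point $x$ not above $H$. We show that $i=k$.

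By Eq. 2, $v_i>0$ on the cut. On $H$ we have $v_i=2L\sin(\phi_i-\phi_{k-1})$, which is nonpositive for $i<k$ and for $i=L+2$. Suppose that $k<i\le L+1$, so that $0<\phi_i-\phi_{k-1}<\pi$. Put $t=x_n/\sqrt L-2\pi\nu\le\phi_{k-1}$. The cut is convex, so $v_i$ is positive at all heights between $x$ and $H$. This forces $\phi_i-t<\pi$, whence

$$1/L\le\phi_k-t<\pi-1/L.$$

Then $v_k(x)\ge2L\sin(1/L)>1$. Since $k$ is leading, $v_i$ would not have been selected. Hence $i=k$.

On $H$ we have $v_k=2L\sin(1/L)\le2$. The center of a cut lies on the vertical line through its trial point. Eq. 2 therefore shows that each of these cuts meets $H$ within a ball of radius $\sqrt2$. At least $(\ell/\sqrt8)^{n-1}$ of them are needed to cover $H$. Different values of $\nu$ need different cuts, because $v_k$ vanishes between their sections. This proves Eq. 8.

*Part 1.* Take $L=\min\{J-2,\lfloor\ell^2/16\rfloor\}$. Place the zero functions first in the order, followed by $v_1,\dots,v_{L+2}$. Every $k\le L$ is leading, so $N\ge c_nM^n\sqrt L$. The average position of $v_1,\dots,v_L$ is at least $(J-1)/2$, which gives the bound on $W$.

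*Part 2.* Use the same example, with $L$ also restricted by $L\le1/(2\theta)$. Every violation lies in $(1,2L]$, so on this problem the first violated rule is a $\theta$-rule.

*Part 3.* Take $L=\min\{\lfloor\log_2J\rfloor-1,\lfloor\ell^2/16\rfloor\}$. Use $2^{L+1-k}$ copies of $v_k$ for $k\le L$, and one copy each of $v_{L+1}$ and $v_{L+2}$. This requires $2^{L+1}\le J$ constraints, and the rest are zero.

Assign the functions to the indices uniformly at random. The function $v_k$ has as many copies as all its successors together, so $k$ is leading with probability $1/2$. By Eq. 8, some assignment gives $\mathbb EN\ge\frac12c_nM^n\sqrt L$. □

The sinusoidal examples count only trials in the lowest quarter of $X$. For $n=1$, the original stopping test of Chang et al. (2007) cannot end the run there, because the nearest sampled point on the right is the midpoint. These bounds therefore hold with that test as well.

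The next bound applies to all algorithms. Its proof is the standard hidden bump argument (Nemirovsky and Yudin 1983), with the bumps distributed among the constraints.

**Theorem 4** *Let $J\ge2$. Suppose that a possibly randomized algorithm evaluates one constraint and its derivatives at a time. Suppose also that, on every problem satisfying Eqs. 1 and 4, it almost surely either returns a point with no violated constraint or correctly reports infeasibility. Then, on some such problem, it makes at least $c_nJM^n$ evaluations in expectation.*

*Proof* Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals 1 on $B(0,1)$ and is supported in $B(0,2)$. Choose at least $(\ell/4\lambda)^n$ points $z_i\in X$ on a grid of spacing $4\lambda$. Give them independent uniform labels $\chi(i)\in\{1,\dots,J-1\}$, and define

$$u_J(x)=2-2\sum_i\psi\Big(\frac{2(x-z_i)}\lambda\Big),\qquad u_j(x)=2\sum_{\chi(i)=j}\psi\Big(\frac{x-z_i}\lambda\Big)\quad(j<J).$$

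If $\lambda$ is large enough in terms of $n$, the required derivative bounds hold. At every point some $u_j$ equals 2, so the algorithm must report infeasibility.

Deleting the $i$th term of $u_{\chi(i)}$ makes $z_i$ feasible. The algorithm must therefore evaluate $u_{\chi(i)}$ in $B(z_i,2\lambda)$. Until it does, it runs as on the problem with that term deleted, which does not depend on $\chi(i)$. It thus makes at least $J/2$ evaluations in this ball on average. The balls are disjoint, and summing over $i$ proves the claim. □

## 5 Algorithmic procedure for a prescribed order

Sometimes the order is imposed, because a constraint can be computed only after the preceding ones have been checked. The loss in Theorem 3 can then be avoided by changing the trial points.

Assume Eqs. 1 and 4 on all of $X$, together with

$$|\nabla f|\le\alpha\Delta,\qquad\alpha/\epsilon_f\le\alpha_g/\epsilon_g.\tag{9}$$

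Eq. 9 can be arranged by increasing $\alpha$ and $\alpha_g$. In normalized units, $f/\epsilon_f$ then obeys the same derivative bounds as the $u_j$.

### 5.1 Algorithm B

The procedure runs the center of gravity method (Levin 1965; Newman 1965) in many cells, which share their cuts.

**Step 1** Initialization: divide $X$ into $\lceil2M\rceil^n$ equal closed cubes $Q$, and let $C_Q=Q$. A cell is *live* while it is not covered by the stored balls.

**Step 2** One round: for each cell that is live at the start of the round,

1. Let $x$ be the centroid of $C_Q$.
2. If a constraint is violated at $x$, select any such $j$ and let $p=\nabla u_j(x)$. Otherwise record $x$ as accepted and let $p=\nabla f(x)/\epsilon_f$.
3. Store the ball $\{y:1+p\cdot(y-x)-|y-x|^2>0\}$.
4. Replace $C_Q$ by $C_Q\cap\{y:p\cdot(y-x)\le0\}$.

**Step 3** Stopping test: if a cell is live, repeat Step 2. Otherwise return the best accepted point, or report infeasibility if there is none.

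### 5.2 Convergence

**Theorem 5** *Under Eqs. 1, 4 and 9, and for every selection rule, Algorithm B stops after at most $C_nM^n$ trials. It either correctly reports infeasibility or returns a point $x$ with no violated constraint such that $f(x)<f(y)+\epsilon_f$ for every feasible $y$.*

*Proof* A ball stored at an infeasible trial lies in $B(c,r)$ and contains no feasible point. On the part of $X$ in a ball stored at an accepted point $x$, we have $f>f(x)-\epsilon_f$. The output is therefore correct.

The cells have diameter at most $1/2$. Suppose that $Q$ is live after $t\ge1$ rounds, and let $y_0\in Q$ be uncovered. Every trial in $Q$ satisfies $p\cdot(y_0-x)\le-3/4$. If $s$ is the largest $|p|$ among these trials, it follows that $s>1$ and

$$y_0+(Q-y_0)/s\subset C_Q.$$

In particular, the next centroid is well defined.

By the theorem of Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Hence $s^{-n}\le(1-1/e)^t$, that is,

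$$s\ge q^t,\qquad q=(1-1/e)^{-1/n}>1.$$

Since $s\le M$, the algorithm stops. Moreover, $Q$ contains a trial point whose ball has radius $\sqrt{1+s^2/4}\ge q^t/2$.

Let $B(c_i,r_i)$ be all balls stored in the first $t$ rounds with $r_i\ge q^t/2$. Define

$$\Phi(y)=\min_i\,(|y-c_i|-r_i).$$

This function is 1-Lipschitz. Each live cell contains a point with $\Phi<0$ and a point with $\Phi\ge0$. It therefore lies in $\{|\Phi|\le1/2\}$.

The volume of this set is estimated by the argument of Kneser (1951). Assign each point to the smallest index that attains the minimum in $\Phi$. By the triangle inequality, the region of index $i$ is star-shaped about $c_i$. Within it, $\{\Phi\le1/2\}$ meets each ray from $c_i$ in an initial segment of length at most $r_i+\frac12$. Only the part at distance at least $r_i-\frac12$ has $\Phi\ge-1/2$. In polar coordinates, that part accounts for a fraction of the volume of at most

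$$1-\Big(\frac{r_i-1/2}{r_i+1/2}\Big)^n\le\frac n{r_i}\le2nq^{-t}.$$

Since $r_i\le3M/2$, the set $\{\Phi\le1/2\}$ lies within distance $3M$ of the center of $X$. Consequently,

$$\operatorname{vol}\{|\Phi|\le1/2\}\le2nq^{-t}\omega_n(3M)^n.$$

Each cell has volume at least $(3\sqrt n)^{-n}$. At most $C_nM^nq^{-t}$ cells are therefore live after round $t$. Summing over the rounds completes the proof. □

## 6 Results and discussion

Table 1 collects the results. Every entry is both an upper and a lower bound, up to factors that depend only on $n$.

**Table 1** Worst-case orders under Eqs. 1 and 4, for $J\ge2$ and $M=\Delta\sqrt{\alpha_g/\epsilon_g}\ge6\sqrt n$

| Algorithm and rule | Infeasible trials $N$ | Evaluations $W$ |
|---|---|---|
| A, most violated | $M^n$ | $JM^n$ |
| A, first violated, fixed order | $M^n\min\{\sqrt J,M\}$ | $JM^n\min\{\sqrt J,M\}$ |
| A, first violated, shuffled once (expected) | $M^n\min\{\sqrt{\ln J},M\}$ | $JM^n$ |
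| B, first violated, fixed order (with Eq. 9) | $M^n$ | $JM^n$ |

Chang et al. (2007) charge $J$ evaluations for each feasibility test in their Table 6. By Theorems 2 and 4, the resulting total at infeasible trials has the optimal worst-case order. For $J\le M^2$, the apparently cheaper fixed order costs $\sqrt J$ times as much. Their test problems have $J\le3$, which is too small to show this effect.

The accepted trials of Algorithm A have a bound that is independent of $J$ and of the rule. Assume that $\alpha>0$ and $|\nabla f|\le\alpha\Delta$. Take any finite initial part of a run, and let $b$ be the value of $S(x)$ when its last trial point is chosen. These values are nondecreasing along the run. Since the stopping test failed, all earlier accepted points have $f>b+\epsilon_f$. They form an admissible sequence for the single constraint $b-f\ge0$ with tolerance $\epsilon_f$. By Theorem 2, there are at most $C_n(1+\Delta\sqrt{\alpha/\epsilon_f})^n$ of them.

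Theorem 2 uses only the fact that later trial points avoid earlier cuts. It therefore applies also to exchange methods that impose the selected constraint in full. The bounds $C_nM^{n+1}$ and $C_nM^n\theta^{-1/2}$ do not require $J$ to be finite, so they cover semi-infinite constraints satisfying Eqs. 1 and 4.

The results have the following limits. They are worst-case counts in fixed dimension, and they exclude the work of choosing the trial points. Theorem 3 concerns the first violated rule inside Algorithm A; it says nothing about the method of Sergeyev et al. (2001), which uses different cuts and trial points. Orders that change during the run are covered by part 1 of Theorem 2, but their exact cost is not determined here.

## 7 Conclusion

In this paper, the effect of constraint selection on the CCF method has been determined under common gradient and curvature bounds. Selecting the most violated constraint makes the worst-case number of infeasible trials independent of $J$. A fixed order loses a factor of order $\sqrt J$, and a shuffled order loses a factor of order $\sqrt{\log J}$, until these factors reach $M$. The optimal number of constraint evaluations is attained in three ways: by selecting the most violated constraint, by shuffling once, or by using central trial points.
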